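\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Random CMV matrices of finite entropy]{A Szeg\H{o}--Kolmogorov theorem and localization for random CMV matrices of finite entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

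\begin{abstract}
We prove that the entropy rate $h$ of an ergodic sequence of Verblunsky coefficients with $\EE\log(1-|\alpha_0|^2)>-\infty$ satisfies $h\le\int\log(2e\gamma/k')\,dk$, where $\gamma$ is the Lyapunov exponent and $k$ is the density of states. Equality is attained for every pair $(k,\gamma)$ that obeys the Thouless formula and makes the right side finite. If $h>-\infty$, the extended CMV matrix almost surely has pure point spectrum, and its expected logarithmic position moment is bounded in time. No independence or mixing is assumed.
\end{abstract}
\maketitle

\section{Introduction}

This paper relates the Shannon entropy of a sequence of Verblunsky coefficients to the spectral theory of its CMV matrix. The sequence is assumed to be stationary and ergodic, with $\EE\log(1-|\alpha_0|^2)>-\infty$. We find the largest entropy compatible with a given density of states and Lyapunov exponent (Theorems \ref{thm:ineq} and \ref{thm:eq}), and we show that finite entropy forces pure point spectrum (Theorem \ref{thm:loc}).

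CMV matrices \cite{CMV} are the five-diagonal unitary matrices attached to orthogonal polynomials on the unit circle (OPUC). Our reference for both subjects is \cite{OPUC}.

For i.i.d.\ coefficients with an absolutely continuous law, localization follows from spectral averaging \cite{T,GN}, \cite[Sec.~12.6]{OPUC}. General nontrivial compactly supported laws were treated in \cite{Seven} and by Zhu \cite{Zhu}, who obtained exponential dynamical localization in expectation away from at most three points of the circle. Dependent coefficients have been studied mostly for Schr\"odinger operators and under structural hypotheses: hyperbolic dynamics \cite{ADZ}, block factors of i.i.d.\ sequences \cite{DGK}, or Markov chains with a spectral gap \cite{PS}. Spectral averaging \cite{SW} does not need independence. On the whole line, however, it needs finitely many coefficients to remain random when all the others are frozen.

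Here we ask only that the differential entropy rate be finite. This allows long memory, and it allows sequences in which every finite block is a function of the remaining coefficients (Appendix \ref{app:ex}). It does force the finite-dimensional distributions to be absolutely continuous, so our results do not contain those of \cite{Zhu}. We also make no claim about exponential decay of the eigenfunctions.

The model for our formula comes from prediction theory. By the Szeg\H{o}--Kolmogorov formula \cite{Kol}, a stationary complex sequence with spectral density $w$ has entropy rate at most $\int\log(\pi e w)\,dm$, where $m$ is normalized arc length, and a Gaussian sequence attains this value (see \cite[Ch.~12]{CT}). We prove a nonlinear version. With the entropy $h$ normalized as in Definition \ref{def:h},
\begin{equation}\label{eq:intro}
 h\le\int\log\frac{2e\gamma}{k'}\,dk ,
\end{equation}
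and equality is attained for each pair $(k,\gamma)$ that obeys the Thouless formula and makes the right side finite. Thus $2\gamma$ plays the role of the spectral density at every strength of the disorder. It follows that the densities of states of sequences of finite entropy are exactly the probability measures with density in $L\log L$. It also follows that $h\le\int\log(2e\gamma)\,dm$. This is a sharp quantitative counterpart of Kotani's theorem \cite{Kot}, \cite[Sec.~10.11]{OPUC}, by which $\gamma>0$ almost everywhere for nondeterministic sequences.

Both \eqref{eq:intro} and localization come from one deterministic volume estimate for $n\times n$ CMV matrices (Theorem \ref{thm:key}). We use the eigenvalues and the logarithms of their spectral weights as coordinates. The mean positions of the eigenvectors depend on these logarithms through a map whose derivative is a graph Laplacian, with half the widths of the eigenvectors on its diagonal. The positions are confined to $[0,n]$, so matrices with many wide eigenvectors occupy little volume. The argument needs no positivity of the Lyapunov exponent, no large deviation estimate for transfer matrices and no elimination of resonances.

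Several ingredients are due to others. The Jacobian of the spectral coordinates was found by Killip and Nenciu \cite{KN,KN2}. The map to the mean positions is an analogue of the moment map of Bloch, Flaschka and Ratiu \cite{BFR} for Jacobi matrices. The right side of \eqref{eq:intro} has the form of the classical Yang--Yang entropy, known from the thermodynamics of the Toda and Ablowitz--Ladik lattices \cite{Doy,Sp}. For generalized Gibbs ensembles of these lattices, the density of states and large deviation principles were obtained rigorously in \cite{GuM,GM,MM}, using comparisons with $\beta$-ensembles; see also \cite{GGKL} for the periodic Toda chain. Theorems \ref{thm:ineq} and \ref{thm:eq} are a microcanonical counterpart of those results and apply to arbitrary ergodic sequences with a finite logarithmic moment. They also give an explicit rate function in the Ablowitz--Ladik case (Corollary \ref{cor:ldp}).

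The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:model} defines the model and states the results.
\item Section \ref{sec:implies} states the key Theorem \ref{thm:key} and derives Theorems \ref{thm:ineq} and \ref{thm:loc} from it.
\item Section \ref{sec:key} proves Theorem \ref{thm:key}.
\item Section \ref{sec:eq} constructs the sequences of maximal entropy.
\item Appendix \ref{app:pot} contains the facts we need about logarithmic potentials, and Appendix \ref{app:ex} contains two examples.
\end{itemize}

\section{Model and main results}\label{sec:model}

\subsection{OPUC}
Let $\DD$ be the open unit disk. The orthonormal polynomials of a probability measure on $\partial\DD$ satisfy the Szeg\H{o} recursion
\begin{equation}\label{eq:szego}
 \begin{pmatrix}\varphi_y(z)\\ \varphi_y^*(z)\end{pmatrix}=T_y(z)\begin{pmatrix}1\\1\end{pmatrix},
 \qquad T_y(z)=S_z(\alpha_{y-1})\cdots S_z(\alpha_0),
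\end{equation}
where $\varphi_y^*(z)=z^y\overline{\varphi_y(1/\bar z)}$ and
\[
 S_z(\alpha)=\frac1\rho\begin{pmatrix}z&-\bar\alpha\\-\alpha z&1\end{pmatrix},\qquad \rho=(1-|\alpha|^2)^{1/2}.
\]
The numbers $\alpha_y$ are the Verblunsky coefficients. The monic orthogonal polynomial of degree $y$ has norm $\rho_0\cdots\rho_{y-1}$. For $|z|=1$ we have $\|S_z(\alpha)\|\le2/\rho$ and $\|T_y(z)\|\ge1$.

Probability measures supported on exactly $n$ points are in bijection with coefficients $(\alpha_0,\dots,\alpha_{n-2},\zeta)\in\DD^{n-1}\times\partial\DD$. For them \eqref{eq:szego} holds for $y\le n-1$.

\subsection{CMV matrices}
For $\alpha\in\overline\DD^{\ZZ}$, let
\[
 \Theta_y=\begin{pmatrix}\bar\alpha_y&\rho_y\\ \rho_y&-\alpha_y\end{pmatrix}
 \text{ on }\ell^2(\{y,y+1\}),\qquad
 \ML=\bigoplus_{y\text{ even}}\Theta_y,\qquad \MM=\bigoplus_{y\text{ odd}}\Theta_y .
\]
The extended CMV matrix is the unitary operator $\ME=\ML\MM$ on $\ell^2(\ZZ)$. The shift $(\tau\alpha)_y=\alpha_{y+1}$ translates and transposes $\ME$. In particular it translates the diagonal of each power of $\ME$.

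Let $n\ge2$ and $(\alpha_0,\dots,\alpha_{n-1})\in\DD^n$, with $\alpha_{n-1}\ne0$. If we set $\alpha_{-1}=-1$ and replace $\alpha_{n-1}$ by $\zeta=\alpha_{n-1}/|\alpha_{n-1}|$, the sites $0,\dots,n-1$ decouple. We call the resulting unitary $n\times n$ block $\MC_n$. Since $\ML$ and $\MM$ are tridiagonal,
\begin{equation}\label{eq:local}
 \MC_n^s\delta_x=\ME^s\delta_x\qquad\text{if } s\in\ZZ \text{ and } 2|s|<x<n-1-2|s|.
\end{equation}
The eigenvalues $z_1,\dots,z_n$ of $\MC_n$ are simple. Let $\psi_j$ be the normalized eigenvectors and $w_j=|\psi_j(0)|^2$. Then $\sum_jw_j\delta_{z_j}$ is the measure with coefficients $(\alpha_0,\dots,\alpha_{n-2},\zeta)$. The $y$-th element of the CMV basis has modulus $|\varphi_y|$ on $\partial\DD$ \cite[Sec.~4.2]{OPUC}, so
\begin{equation}\label{eq:psi}
 |\psi_j(y)|^2=w_j|\varphi_y(z_j)|^2,\qquad 0\le y<n.
\end{equation}

\subsection{Random CMV matrices}
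Let $\PP$ be a shift-invariant probability measure on $\DD^\ZZ$ such that
\begin{equation}\label{eq:r}
 r=r(\PP):=\EE\log(1/\rho_0)<\infty .
\end{equation}
The density of states $k$ and the Lyapunov exponent $\gamma$ are defined by
\[
 \int f\,dk=\EE\langle\delta_0,f(\ME)\delta_0\rangle,\qquad
 \gamma=\lim_{N\to\infty}\gamma_N,\qquad \gamma_N(z)=\frac1N\EE\log\|T_N(z)\|.
\]
The functions $\gamma_N$ are continuous and nonnegative on $\partial\DD$, and they decrease to $\gamma$ along $N=2^i$. For ergodic $\PP$, the Thouless formula \cite[Sec.~10.5]{OPUC} states that
\begin{equation}\label{eq:thouless}
 \gamma=r+U_k\ \text{ on }\partial\DD,\qquad U_k(z):=\int\log|z-w|\,dk(w).
\end{equation}
In particular $\int\gamma\,dm=r$.

We measure entropy with respect to
\[
 d\lambda(\alpha)=\frac{d^2\alpha}{\pi(1-|\alpha|^2)} .
\]
In the variables $\zeta=\alpha/|\alpha|$ and $u=\log\rho^{-2}\in(0,\infty)$, this is $dm(\zeta)\,du$.

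\begin{definition}[Entropy]\label{def:h}
If a law $Q$ on $\DD^n$ has density $p$ with respect to $\lambda^n$, put $H(Q)=-\int p\log p\,d\lambda^n$. Otherwise put $H(Q)=-\infty$. With $\PP_n$ the law of $(\alpha_0,\dots,\alpha_{n-1})$, the entropy of $\PP$ is
\[
 h=h(\PP)=\lim_{n\to\infty}\frac1nH(\PP_n)\in[-\infty,\infty).
\]
We say that $\PP$ has finite entropy if $h>-\infty$.
\end{definition}

To see that this makes sense, write $D(P\|Q)=\int\log\frac{dP}{dQ}\,dP$ for relative entropy, with value $+\infty$ unless $P\ll Q$. For $\beta>0$, the measure $\mu_\beta=\beta\rho^{2\beta}\lambda$ is a probability measure, and
\begin{equation}\label{eq:DH}
 D(Q\|\mu_\beta^n)=\beta\,\EE_Q\sum_{y<n}\log\rho_y^{-2}-n\log\beta-H(Q)
\end{equation}
whenever the expectation is finite. The sequence $D(\PP_n\|\mu_\beta^n)$ is nonnegative and superadditive. Hence $h=\inf_nH(\PP_n)/n$ exists, and
\begin{equation}\label{eq:dbeta}
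 d_\beta(\PP):=\sup_n\frac1nD(\PP_n\|\mu_\beta^n)=2\beta r-\log\beta-h .
\end{equation}
Shannon's differential entropy rate equals $h+\log\pi-2r$, so it is finite exactly when $h$ is.

\subsection{Main results}
For a probability measure $k$ and a bounded Borel function $g\ge0$ on $\partial\DD$, put
\[
 \MS(k,g)=1+\int\log(2g)\,dk-D(k\|m)\in[-\infty,\infty).
\]
This equals $\int\log(2eg/k')\,dk$ if $dk=k'\,dm$, and it equals $-\infty$ if $k$ is not absolutely continuous.

\begin{thm}[Entropy inequality]\label{thm:ineq}
If $\PP$ is ergodic and satisfies \eqref{eq:r}, then $h\le\MS(k,\gamma)$.
\end{thm}

\begin{thm}[Equality]\label{thm:eq}
Let $k$ be a probability measure on $\partial\DD$ and let $r\in\RR$. Suppose that $\gamma:=r+U_k$ is nonnegative and that $\MS(k,\gamma)>-\infty$. Then there is an ergodic $\PP$ with $r(\PP)=r$, density of states $k$, Lyapunov exponent $\gamma$ and entropy $h=\MS(k,\gamma)$.
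\end{thm}

For example, i.i.d.\ coefficients with law $\mu_\beta$ have $k=m$, $2\gamma=1/\beta$ and $h=1-\log\beta$, so they give equality. We do not know whether the maximizer in Theorem \ref{thm:eq} is always unique.

\begin{thm}[Localization]\label{thm:loc}
Let $\PP$ be ergodic, satisfy \eqref{eq:r} and have finite entropy. Then $\ME$ almost surely has pure point spectrum. Moreover, for all $t>0$ and $x\in\ZZ$,
\begin{equation}\label{eq:dl}
\begin{split}
 \sup_{s\in\ZZ}\ \EE\sum_{y\in\ZZ}\log(1+t|y-x|)\,|\langle\delta_y,\ME^s\delta_x\rangle|^2
 &\le8\big(\MS(k,\gamma+t/2)-h\big)\\
 &\le8\big(1+\log(2r+t)-h\big).
\end{split}
\end{equation}
\end{thm}

\begin{remark}
No part of the circle is removed in \eqref{eq:dl}. The logarithm cannot be replaced by any nondecreasing weight that grows faster (Proposition \ref{prop:sharp}).
\end{remark}

\begin{remark}
Let $\alpha_y=\epsilon\xi_y$, where $(\xi_y)$ is a fixed ergodic sequence in $\DD$ with finite differential entropy rate. Then $r=O(\epsilon^2)$ and $h=\log\epsilon^2+O(1)$. With $t=\epsilon^2$, the right side of \eqref{eq:dl} stays bounded as $\epsilon\to0$. So wave packets remain on the scale $\epsilon^{-2}$, whatever the correlations of $(\xi_y)$.
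\end{remark}

\begin{cor}\label{cor:kotani}
Under the assumptions of Theorem \ref{thm:loc}, we have $D(k\|m)<\infty$, the function $\gamma$ is continuous on $\partial\DD$, and
\[
 h+D(k\|m)\le\int\log(2e\gamma)\,dk\le\int\log(2e\gamma)\,dm .
\]
Conversely, every probability measure $k$ with $D(k\|m)<\infty$ is the density of states of some $\PP$ satisfying those assumptions.
\end{cor}

\begin{cor}\label{cor:ldp}
Let the coefficients be i.i.d.\ with law $\mu_\beta$. The eigenvalue distribution $\frac1n\sum_j\delta_{z_j}$ of $\MC_n$ satisfies a large deviation principle in the weak topology, with speed $n$ and rate function
\[
 I_\beta(k)=\inf_{r\ge-\min U_k}\big\{2\beta r-\log\beta-\MS(k,r+U_k)\big\}
\]
if $D(k\|m)<\infty$, and $I_\beta(k)=\infty$ otherwise.
\end{cor}

\section{Theorem \ref{thm:key} implies the entropy inequality and localization}\label{sec:implies}

\subsection{Key statement}
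To each eigenvector $\psi_j$ of $\MC_n$ we attach three numbers:
\begin{equation}\label{eq:xYl}
\begin{gathered}
 x_j=-\log(\rho_{n-1}^2w_j),\qquad Y_j=\sum_y y\,|\psi_j(y)|^2,\\
 \ell_j=\sum_{y,y'}|y-y'|\,|\psi_j(y)|^2|\psi_j(y')|^2 .
\end{gathered}
\end{equation}
We call $Y_j$ the position and $\ell_j$ the width of $\psi_j$. Note that $x_j>0$ and $0\le Y_j,\ell_j\le n$.

\begin{thm}\label{thm:key}
For every $n\ge2$, $t\ge0$ and Borel function $q:\partial\DD\times\RR\to[0,\infty)$,
\[
 \int_{\DD^n}\prod_{j=1}^n\Big[q(z_j,x_j+tY_j)\sqrt{1+t\ell_j}\,\Big]\,d\lambda^n(\alpha)
 \le\frac1{n!}\Big(\iint q(z,u)\,dm(z)\,du\Big)^n .
\]
\end{thm}

The proof is in Section \ref{sec:key}. In the rest of this section, $\PP$ is ergodic, satisfies \eqref{eq:r} and has finite entropy; Theorem \ref{thm:ineq} is trivial if $h=-\infty$. In particular $\alpha_{n-1}\ne0$ almost surely.

\subsection{A uniform upper bound}
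We first show that $x_j$ is essentially confined to $[0,2n\gamma(z_j)]$. This is a bound of Craig--Simon type \cite{CS}.

\begin{lemma}\label{lem:upper}
For each fixed $N$, $\ \EE\max_j\big(x_j/n-2\gamma_N(z_j)\big)_+\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $G(z,\alpha)=\log\|T_N(z)\|\ge0$ and $R_n=\max_{0\le i<n}\log(2/\rho_i)$. Fix $y<n$ and a residue class modulo $N$. Split the product $T_y$ into blocks of length $N$ that start in this class, and at most $2N$ further factors. Averaging over the $N$ classes gives
\[
 \log\|T_y(z)\|\le\frac1N\sum_{i=0}^{y-1}G(z,\tau^i\alpha)+2NR_n\le n\gamma_N(z)+\Delta_n+2NR_n,
\]
where
\[
 \Delta_n=\max_{y<n}\ \sup_{z\in\partial\DD}\Big|\sum_{i=0}^{y-1}\big(G(z,\tau^i\alpha)-\EE G(z,\cdot)\big)\Big| .
\]
The map $\alpha\mapsto G(\cdot,\alpha)$ is Bochner integrable with values in the separable Banach space $C(\partial\DD)$. The pointwise ergodic theorem holds for such maps \cite[Sec.~4.2]{Kr}, so $\Delta_n/n\to0$ almost surely. By \eqref{eq:r}, also $R_n/n\to0$ almost surely. Both quotients are dominated by ergodic averages of integrable functions, and these are uniformly integrable. So both tend to $0$ in $L^1$.

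On $\partial\DD$ we have $|\varphi_y|=|\varphi_y^*|\le\|T_y\|$. Summing \eqref{eq:psi} over $y$ gives $w_j^{-1}\le n\max_{y<n}\|T_y(z_j)\|^2$. Hence, for all $j$,
\[
 x_j\le2n\gamma_N(z_j)+\log n+2\Delta_n+(4N+2)R_n. \qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:ineq} and \ref{thm:loc}}

\begin{lemma}\label{lem:master}
For every $t\ge0$,
\begin{equation}\label{eq:master}
 h+\frac12\limsup_{n\to\infty}\frac1n\,\EE\sum_{j=1}^n\log(1+t\ell_j)\le\MS(k,\gamma+t/2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $N$, a number $\epsilon>0$ and a real $f\in C(\partial\DD)$. Put $g=2\gamma_N+t$ and
\[
 q(z,u)=\frac{e^{f(z)}}{n(g(z)+\epsilon)}\exp\Big(-\frac1\epsilon\Big(\frac un-g(z)\Big)_+\Big)\mathbf 1_{u\ge0}.
\]
Then $\int q(z,u)\,du=e^{f(z)}$. Let $F$ be the integrand in Theorem \ref{thm:key} and let $p$ be the density of $\PP_n$. Jensen's inequality and $n!\ge(n/e)^n$ give
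\begin{equation}\label{eq:jensen}
 H(\PP_n)+\EE\log F=\EE\log\frac Fp\le\log\int F\,d\lambda^n\le n\Big(1-\log n+\log\int e^f\,dm\Big).
\end{equation}
Since $0\le x_j+tY_j\le x_j+tn$,
\[
 \log q(z_j,x_j+tY_j)\ge f(z_j)-\log(g(z_j)+\epsilon)-\log n-\frac1\epsilon\Big(\frac{x_j}n-2\gamma_N(z_j)\Big)_+ .
\]
By \eqref{eq:local}, $\frac1n\EE\tr\MC_n^s\to\int z^s\,dk$ for each $s\in\ZZ$. Thus $\frac1n\EE\sum_j\delta_{z_j}\to k$ weakly. Divide \eqref{eq:jensen} by $n$ and use Lemma \ref{lem:upper}. We find that the left side of \eqref{eq:master} is at most
\[
 1+\int\log(2\gamma_N+t+\epsilon)\,dk-\Big(\int f\,dk-\log\int e^f\,dm\Big).
\]
The supremum over $f$ of the last bracket is $D(k\|m)$ \cite[Sec.~6.2]{DZ}. Finally let $N=2^i\to\infty$ and $\epsilon\downarrow0$, and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Take $t=0$ in Lemma \ref{lem:master}.
\end{proof}

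The widths control the evolution at all times.

\begin{lemma}\label{lem:dyn}
For all $s\in\ZZ$ and $t>0$,
\[
 \sum_{x,y=0}^{n-1}\log(1+t|x-y|)\,|\langle\delta_y,\MC_n^s\delta_x\rangle|^2\le2\sum_{j=1}^n\log(1+t\ell_j).
\]
\end{lemma}

\begin{proof}
For $\theta\in\RR$, let $B$ be multiplication by $e^{i\theta x}$, and put $W(y)=1-\cos\theta y$. We compute the squared Hilbert--Schmidt norm of $\MC_n^sB-B\MC_n^s$ in the standard basis and in the eigenbasis:
\begin{align*}
 2\sum_{x,y}W(x-y)|\langle\delta_y,\MC_n^s\delta_x\rangle|^2
 &=\sum_{i\ne j}|z_i^s-z_j^s|^2|\langle\psi_i,B\psi_j\rangle|^2\\
 &\le4\sum_j\big(1-|\langle\psi_j,B\psi_j\rangle|^2\big)\\
 &=4\sum_j\sum_{x,y}W(x-y)|\psi_j(x)|^2|\psi_j(y)|^2 .
\end{align*}
The inequality between the first and last expressions persists for mixtures of the functions $1-\cos\theta y$ with nonnegative weights. The function $1-e^{-c|y|}$ is such a mixture, with a Cauchy weight. Hence so is
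\[
 \log(1+t|y|)=\int_0^\infty(1-e^{-ut|y|})\,e^{-u}\,\frac{du}u .
\]
For $W(y)=\log(1+t|y|)$, the inner sum in the last line is at most $\log(1+t\ell_j)$, by concavity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Let $M_x(s)$ be the expectation in \eqref{eq:dl}. By stationarity it depends on $x$ only through its parity. Fix $s$, take expectations in Lemma \ref{lem:dyn}, and keep only those $x$ for which \eqref{eq:local} applies. Dividing by $n$ and using Lemma \ref{lem:master}, we get
\[
 \tfrac12\big(M_0(s)+M_1(s)\big)\le4\big(\MS(k,\gamma+t/2)-h\big).
\]
This gives the first bound in \eqref{eq:dl}. The second follows from Jensen's inequality:
\[
 \MS(k,\gamma+t/2)\le1+\log\int(2\gamma+t)\,dm=1+\log(2r+t).
\]

Let $P_c$ be the projection onto the continuous subspace of $\ME$, and let $\chi_R$ be the indicator of $\{y:|y-x|\le R\}$. By Wiener's theorem, $\|\chi_R\ME^sP_c\delta_x\|^2\to0$ in Ces\`aro mean. Therefore
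\[
 \|P_c\delta_x\|^2\le\liminf_{T\to\infty}\frac1T\sum_{s=0}^{T-1}\|(1-\chi_R)\ME^s\delta_x\|^2 .
\]
Fatou's lemma gives $\EE\|P_c\delta_x\|^2\le\sup_sM_x(s)/\log(1+tR)$. Letting $R\to\infty$ shows that almost surely $P_c\delta_x=0$ for every $x$.
\end{proof}

\section{Proof of Theorem \ref{thm:key}}\label{sec:key}

There are two steps. First we show that, in the coordinates $(z_j,x_j)$, the measure $\lambda^n$ is the volume for $n$ indistinguishable points on a cylinder. Then we fix the eigenvalues and change variables from $x_j$ to $x_j+tY_j$. The widths appear in the Jacobian of this change.

\subsection{The volume in spectral coordinates}
Write $\Delta(z)=\prod_{i<j}(z_i-z_j)$, and let $dw=dw_1\cdots dw_{n-1}$ on the simplex $\{w_j>0,\ \sum_jw_j=1\}$. We use the following facts from \cite[Secs.~3 and 4]{KN}.

\begin{prop}[Killip--Nenciu]\label{prop:KN}
Let $(\alpha_0,\dots,\alpha_{n-2},\zeta)$ be the coefficients of $\sum_{j=1}^nw_j\delta_{z_j}$. Then
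\[
 |\Delta(z)|^2\prod_{j=1}^nw_j=\prod_{y=0}^{n-2}\rho_y^{2(n-1-y)}.
\]
If $(z,w)$ has the law $\frac{(n-1)!}{n!}|\Delta(z)|^2\,dm^n(z)\,dw$, then the coefficients are independent, $\zeta$ has law $m$, and $\alpha_y$ has law $\mu_{n-1-y}$.
\end{prop}

Let $\mathcal X_n$ be the set of $(z,x)\in(\partial\DD)^n\times\RR^n$ with distinct $z_j$ and $\sum_je^{-x_j}<1$. A point of $\mathcal X_n$ determines $\rho_{n-1}^2=\sum_je^{-x_j}$ and $w_j=e^{-x_j}/\rho_{n-1}^2$. It therefore determines $(\alpha_0,\dots,\alpha_{n-2},\zeta)$ and $\alpha_{n-1}=\zeta(1-\rho_{n-1}^2)^{1/2}$. This defines a map from $\mathcal X_n$ onto $\{\alpha\in\DD^n:\alpha_{n-1}\ne0\}$. Its fibers are the $n!$ labelings of the pairs $(z_j,x_j)$ attached to $\MC_n$.

\begin{lemma}\label{lem:volume}
This map sends $\frac1{n!}\,dm^n(z)\,dx$ to $\lambda^n$.
\end{lemma}

\begin{proof}
Let $J>0$ be the common value of the two products in Proposition \ref{prop:KN}. The two laws in that proposition can be written as
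\[
 (n-1)!\,J\ \frac{dm^n(z)\,dw}{n!\,w_1\cdots w_n}
 \qquad\text{and}\qquad
 (n-1)!\,J\ d\lambda^{n-1}\,dm(\zeta).
\]
Divide both by $(n-1)!\,J$ and multiply by $du$, where $u=\log\rho_{n-1}^{-2}$. The second measure becomes $\lambda^n$. For the first, note that $e^{-x_j}=e^{-u}w_j$ gives $dx=du\,dw/(w_1\cdots w_n)$.
\end{proof}

\subsection{The position map}
Fix distinct $z_1,\dots,z_n$. For any $x\in\RR^n$ put $w_j=e^{-x_j}/\sum_ie^{-x_i}$. Then \eqref{eq:psi} and \eqref{eq:xYl} define $Y_j$ and $\ell_j$ as smooth functions of $x$ on all of $\RR^n$.

\begin{lemma}\label{lem:position}
The matrix $A_{ij}=\partial Y_j/\partial x_i$ is real symmetric, and
\[
 A_{jj}=\ell_j/2,\qquad 0\le A\le\Lambda:=\operatorname{diag}(\ell_1,\dots,\ell_n).
\]
Consequently, for $t\ge0$ the map $x\mapsto x+tY(x)$ is injective on $\RR^n$, and
\begin{equation}\label{eq:det}
 \det(I+tA)\ge\prod_{j=1}^n\sqrt{1+t\ell_j}.
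\end{equation}
\end{lemma}

\begin{proof}
For $1\le l<n$, let $V_l$ be the $n\times l$ matrix with entries $e^{-x_j/2}z_j^y$, where $0\le y<l$. Let $K_l=V_l(V_l^*V_l)^{-1}V_l^*$ be the orthogonal projection onto its range. The vectors $(\sqrt{w_j}\,\varphi_y(z_j))_j$ with $y<l$ form an orthonormal basis of this range. By \eqref{eq:psi},
\[
 p_{jl}:=K_l(j,j)=\sum_{y<l}|\psi_j(y)|^2 .
\]
Hence
\[
 Y_j=\sum_{l=1}^{n-1}(1-p_{jl}),\qquad \ell_j=2\sum_{l=1}^{n-1}p_{jl}(1-p_{jl}).
\]
Let $E_i$ be the projection onto the $i$-th coordinate of $\CC^n$. Since $\partial V_l/\partial x_i=-\frac12E_iV_l$, we have
\[
 \frac{\partial K_l}{\partial x_i}=K_lE_iK_l-\frac12(E_iK_l+K_lE_i).
\]
Taking the $(j,j)$ entry gives
\[
 A_{ij}=\sum_{l=1}^{n-1}\big(\delta_{ij}\,p_{jl}-|K_l(i,j)|^2\big).
\]
Thus $A$ is symmetric, $A_{jj}=\ell_j/2$, and $A_{ij}\le0$ for $i\ne j$. The rows of $A$ sum to zero, because $K_l^2=K_l$. So for $v\in\RR^n$,
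\[
 0\le\langle v,Av\rangle=\sum_{i<j}|A_{ij}|(v_i-v_j)^2\le2\sum_jA_{jj}v_j^2=\langle v,\Lambda v\rangle .
\]
Integrating along a segment gives $\langle Y(x)-Y(x'),x-x'\rangle\ge0$, which proves injectivity.

Finally, $A\le\Lambda$ implies $(I+tA)^{-1}\ge(I+t\Lambda)^{-1}$. As $A\ge0$,
\[
 \frac d{dt}\log\det(I+tA)=\tr\big(A(I+tA)^{-1}\big)\ge\tr\big(A(I+t\Lambda)^{-1}\big)=\frac12\sum_j\frac{\ell_j}{1+t\ell_j}.
\]
Integration from $t=0$ gives \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
By Lemma \ref{lem:volume} and \eqref{eq:det}, the left side is at most
\[
 \frac1{n!}\int dm^n(z)\int_{\RR^n}\prod_jq\big(z_j,x_j+tY_j(x)\big)\,\det(I+tA(x))\,dx .
\]
The substitution $u=x+tY(x)$ is injective, so the inner integral is at most $\prod_j\int_\RR q(z_j,u)\,du$. Integrating over $z$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:eq}}\label{sec:eq}

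We now read Lemma \ref{lem:volume} in the other direction. We choose the pairs $(z_j,x_j)$ independently and pass to a stationary limit of the resulting coefficients. The limit is not obviously ergodic, so we begin with the case of equality for stationary measures.

The definitions of $k$ and $d_\beta$ make sense for all shift-invariant probability measures on the compact space $\overline\DD^\ZZ$. In the weak topology, $k$ is continuous, because $\langle\delta_0,\ME^s\delta_0\rangle$ is a continuous function of finitely many coefficients. The functional $d_\beta$ is lower semicontinuous, being a supremum of relative entropies. It also equals the average of its values on the ergodic components \cite[Thm.~15.20]{Geo}.

\subsection{Stationary measures}

\begin{lemma}\label{lem:stationary}
Let $\PP$ be shift-invariant, satisfy \eqref{eq:r} and have finite entropy. Then $\gamma=r+U_k$ and $h\le\MS(k,\gamma)$. If equality holds, almost every ergodic component has the same $k$, $r$, $\gamma$ and $h$ as $\PP$.
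\end{lemma}

\begin{proof}
Write the ergodic decomposition as $\PP=\int\PP_\omega\,d\pi(\omega)$. Each of $k$, $r$, $\gamma$ and, by \eqref{eq:dbeta}, $h$ is the average of the corresponding quantity for $\PP_\omega$. In particular \eqref{eq:thouless} holds for $\PP$, and almost every $\PP_\omega$ has finite entropy. The function $(a,b)\mapsto a\log(b/a)$ is jointly concave. So Theorem \ref{thm:ineq} and Jensen's inequality give
\begin{equation}\label{eq:chain}
 h=\int h_\omega\,d\pi\le\int\MS(k_\omega,\gamma_\omega)\,d\pi\le\MS(k,\gamma).
\end{equation}

Suppose that equality holds. Then $h_\omega=\MS(k_\omega,\gamma_\omega)$ for almost every $\omega$. Put $B=\{k'>0,\ \gamma>0\}$ and $\sigma=k'/\gamma$ on $B$. Since $\MS(k,\gamma)$ is finite, $k(B)=1$ and $\log\sigma\in L^1(k)$. Both facts then hold for almost every $k_\omega$. From $\log v\le v-1$ we obtain
\[
 \MS(k_\omega,\gamma_\omega)-\int\log\frac{2e}\sigma\,dk_\omega
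 =\int\log\frac{\sigma\gamma_\omega}{k_\omega'}\,dk_\omega
 \le\int_B\sigma\gamma_\omega\,dm-1,
\]
with equality only if $k_\omega'=\sigma\gamma_\omega$ almost everywhere on $B$. Both sides have $\pi$-average zero, so equality holds for almost every $\omega$.

For such $\omega$, the signed measure $\nu=k_\omega-k$ has total mass zero and density $\sigma(\gamma_\omega-\gamma)\mathbf 1_B$. By \eqref{eq:thouless} and Lemma \ref{lem:potential}(ii),
\[
 0\le\int_B\sigma(\gamma_\omega-\gamma)^2\,dm=\int(r_\omega-r+U_\nu)\,d\nu=\int U_\nu\,d\nu\le0 .
\]
So $\gamma_\omega=\gamma$ almost everywhere on $B$, and therefore $\nu=0$. Since $m(B)>0$, formula \eqref{eq:thouless} now gives $r_\omega=r$ and $\gamma_\omega=\gamma$ everywhere. Finally $h_\omega=\MS(k,\gamma)=h$.
\end{proof}

\subsection{Independent spectral data}

\begin{lemma}\label{lem:finite}
Let $k$, $r$ and $\gamma$ be as in Theorem \ref{thm:eq}. There are integers $n_i\to\infty$ and laws $Q_i$ on $\DD^{n_i}$ such that:
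\begin{enumerate}
\item the expected eigenvalue distribution of $\MC_{n_i}$ converges weakly to $k$;
\item $\liminf_iH(Q_i)/n_i\ge\MS(k,\gamma)$;
\item $\limsup_i\,n_i^{-1}\,\EE_{Q_i}\sum_{y<n_i}\log\rho_y^{-2}\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_a$ be convolution with the Poisson kernel of radius $a<1$. Then $P_ak$ has a bounded positive density, and $P_a\gamma=r+U_{P_ak}$ is continuous and strictly positive. Moreover $P_ak\to k$ as $a\to1$, and joint concavity gives $\MS(P_ak,P_a\gamma)\ge\MS(k,\gamma)$. By a diagonal argument, we may therefore assume that $k'$ and $\gamma$ are bounded above and below by positive constants.

Choose independent pairs $(z_j,x_j)$, $1\le j\le n$, as follows. The point $z_j$ has law $k$. Given $z_j$, the number $x_j$ is uniform on $(\log n,\ \log n+2n\gamma(z_j))$. Almost surely $(z,x)\in\mathcal X_n$. Let $Q$ be the law of the corresponding $\alpha\in\DD^n$. Then the expected eigenvalue distribution is exactly $k$, which gives (1).

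By Lemma \ref{lem:volume}, the density of $Q$ with respect to $\lambda^n$ is
\[
 n!\prod_{j=1}^n\frac{k'(z_j)}{2n\gamma(z_j)}.
\]
Stirling's formula gives $H(Q)=n\,\MS(k,\gamma)+O(\log n)$, which is (2).

For (3), put $d_j=\sum_{i\ne j}\log|z_j-z_i|$. By Lagrange interpolation, a polynomial $P$ of degree at most $n-1$ is monic of degree $n-1$ exactly when
\[
 \sum_j\frac{P(z_j)}{\prod_{i\ne j}(z_j-z_i)}=1 .
\]
By Cauchy--Schwarz, the minimum of $\sum_jw_j|P(z_j)|^2$ under this constraint is $(\sum_jw_j^{-1}e^{-2d_j})^{-1}$. The same minimum equals $\rho_0^2\cdots\rho_{n-2}^2$. Using $\gamma=r+U_k$, we get
\[
 \sum_{y<n}\log\rho_y^{-2}=\log\sum_je^{x_j-2d_j}\le2rn+2\log n+2\max_j|d_j-nU_k(z_j)| .
\]
Given $z_j$, the variable $d_j$ is a sum of $n-1$ i.i.d.\ terms with mean $U_k(z_j)$. Their fourth moments are uniformly bounded, because $k'$ is bounded. Hence $\EE|d_j-nU_k(z_j)|^4\le Cn^2$, and the expectation of the maximum is at most $(Cn^3)^{1/4}=o(n)$.
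\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Concatenate independent blocks with law $Q_i$, and apply an independent shift that is uniform on $\{0,\dots,n_i-1\}$. This gives a shift-invariant measure $\PP^{(i)}$. After passing to a subsequence, $\PP^{(i)}$ converges weakly to some $\PP$ on $\overline\DD^\ZZ$.

By Lemma \ref{lem:finite}(3) and lower semicontinuity, $\tilde r:=r(\PP)\le r$. In particular $\PP$ is carried by $\DD^\ZZ$. By \eqref{eq:local} and Lemma \ref{lem:finite}(1), its density of states is $k$.

A window of $N$ sites meets at most $N/n_i+2$ blocks. Relative entropy is convex, is additive over independent blocks and decreases under taking marginals. Hence
\[
 d_\beta(\PP^{(i)})\le n_i^{-1}D(Q_i\|\mu_\beta^{n_i}).
\]
Now \eqref{eq:DH}, \eqref{eq:dbeta}, Lemma \ref{lem:finite} and lower semicontinuity give, for every $\beta>0$,
\[
 2\beta\tilde r-h(\PP)\le2\beta r-\MS(k,\gamma).
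\]
Letting $\beta\to0$, we obtain $h(\PP)\ge\MS(k,\gamma)>-\infty$. By Lemma \ref{lem:stationary},
\[
 \MS(k,r+U_k)\le h(\PP)\le\MS(k,\tilde r+U_k).
\]
If $\tilde r<r$, the right side would be strictly smaller than the left. So $\tilde r=r$ and equality holds throughout. By Lemma \ref{lem:stationary} again, almost every ergodic component of $\PP$ has the required properties.
\end{proof}

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:kotani}]
Since $\gamma$ is bounded, Theorem \ref{thm:ineq} gives $D(k\|m)<\infty$ and the first inequality. Continuity of $\gamma$ follows from \eqref{eq:thouless} and Lemma \ref{lem:potential}(i). For the second inequality, apply Lemma \ref{lem:potential}(iii) to $\gamma+\epsilon$ and let $\epsilon\downarrow0$. For the converse, apply Theorem \ref{thm:eq} with any $r>-\min U_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ldp}]
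By the Donsker--Varadhan theorem \cite[Sec.~6.5.3]{DZ}, the empirical process of the periodic extension of $(\alpha_0,\dots,\alpha_{n-1})$ satisfies a large deviation principle with rate function $d_\beta$, on the space of shift-invariant measures on $\overline\DD^\ZZ$. By \eqref{eq:local}, the $s$-th moment of its density of states differs from $\frac1n\tr\MC_n^s$ by $O(|s|/n)$, uniformly in $\alpha$. Exponential equivalence and the contraction principle then give a large deviation principle for the eigenvalue distribution. Its rate at $k$ is the infimum of $d_\beta(\PP)$ over all $\PP$ with density of states $k$.

If $d_\beta(\PP)<\infty$, then \eqref{eq:r} holds, since
\[
 \beta\,r(\PP)\le D(\PP_1\|\mu_\beta)+\log\int\rho^{-\beta}\,d\mu_\beta<\infty.
\]
So \eqref{eq:dbeta} applies. The infimum is at least $I_\beta(k)$ by Lemma \ref{lem:stationary}, and at most $I_\beta(k)$ by Theorem \ref{thm:eq}.
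\end{proof}

\appendix

\section{Logarithmic potentials}\label{app:pot}

\begin{lemma}\label{lem:potential}
Let $k$ and $\tilde k$ be probability measures on $\partial\DD$ with $D(k\|m)<\infty$ and $D(\tilde k\|m)<\infty$.
\begin{enumerate}
\item[(i)] $U_k$ is continuous on $\partial\DD$.
\item[(ii)] For $\nu=\tilde k-k$, we have $\int U_\nu\,d\nu\le0$.
\item[(iii)] If $c\in\RR$ and $g=c+U_k>0$ on $\partial\DD$, then $\int\log g\,dk\le\int\log g\,dm$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Young's inequality $ab\le2(a\log^+a+e^{b/2})$ for $a,b\ge0$ gives
\[
 \int_{|w-z|<\delta}\log\frac\delta{|w-z|}\,dk(w)
 \le2\int_{|w-z|<\delta}\Big(k'\log^+k'+\sqrt{\frac\delta{|w-z|}}\,\Big)\,dm(w).
\]
The right side tends to $0$ with $\delta$, uniformly in $z$. So $U_k$ is the uniform limit of the continuous functions $\int\log\max(|z-w|,\delta)\,dk(w)$.

(ii) The Fourier coefficients of $U_\nu$ are $-\hat\nu(j)/(2|j|)$ for $j\ne0$, and $0$ for $j=0$. With $P_a$ the Poisson convolution, this gives
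\[
 \int P_aU_\nu\,d\nu=-\sum_{j\ge1}\frac{a^j}j|\hat\nu(j)|^2\le0.
\]
By (i), $P_aU_\nu\to U_\nu$ uniformly as $a\to1$.

(iii) The Poisson kernel $P_a(z,w)$ is positive and symmetric, and $\log$ is increasing. Therefore
\[
 \int(g-P_ag)\log g\,dm=\frac12\iint P_a(z,w)\big(g(z)-g(w)\big)\log\frac{g(z)}{g(w)}\,dm(z)\,dm(w)\ge0 .
\]
Comparing Fourier coefficients shows that $g-P_ag=-\frac12\int_a^1(P_bk'-1)\,db/b$. Hence
\[
 \int_a^1\Big(\int P_b(\log g)\,dk-\int\log g\,dm\Big)\frac{db}b\le0 .
\]
Divide by $1-a$, let $a\to1$, and use the continuity of $\log g$.
\end{proof}

\section{Examples}\label{app:ex}

In both examples, $(\xi_y)$ is an i.i.d.\ sequence, uniform on $\DD$.

\subsection{Finite entropy with no free block}
Let
\[
 c(w)=\epsilon\exp\big(-(1-w)^{-1/2}\big)=\sum_{j\ge0}c_jw^j.
\]
This function is smooth on $\overline\DD$ and vanishes to infinite order at $w=1$. Choose $\epsilon>0$ so that $\sum_j|c_j|\le1/2$, and put $\alpha_y=\sum_{j\ge0}c_j\xi_{y-j}$. The sequence $(\alpha_y)$ is ergodic. Given $(\xi_i)_{i<y}$, the variable $\alpha_y$ is uniform on a disk of radius $c_0>0$. So $\PP_n$ has Lebesgue density at most $(\pi c_0^2)^{-n}$, and Theorem \ref{thm:loc} applies.

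On the other hand, every finite block of $(\alpha_y)$ lies in the closed linear span of the remaining coefficients. This is Kolmogorov's interpolation argument \cite{Kol}. Up to a constant factor, the $L^2(\PP)$-span of all the $\alpha_y$ is isometric to $L^2(|c|^2\,dm)$, with the $\alpha_y$ corresponding to the powers of $w$. Suppose that $f$ is orthogonal to all but finitely many of these powers. Then $p=f|c|^2$ is a trigonometric polynomial, and $\int|p|^2|c|^{-2}\,dm<\infty$. Since $c$ has a zero of infinite order, $p=0$, and so $f=0$.

\subsection{The logarithmic moment is optimal}

\begin{prop}\label{prop:sharp}
Let $W\ge0$ be a nondecreasing function with $\limsup_{y\to\infty}W(y)/\log y=\infty$. Then there is an ergodic $\PP$ of finite entropy, with $|\alpha_y|\le1/2$, such that
\[
 \sup_s\ \EE\sum_yW(|y|)\,|\langle\delta_y,\ME^s\delta_0\rangle|^2=\infty .
\]
\end{prop}

\begin{proof}
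Choose integers $s_i\ge2$ with $W(s_i)\ge4^i\log s_i$. Put $p_i=C2^{-i}/\log s_i$, where $C$ makes $\sum_{i\ge1}p_i=1$. Let $(I_y)$ be the following Markov chain, independent of $(\xi_y)$. From state $i$ it stays put with probability $1-1/(12s_i)$. Otherwise it draws a new state $j$ with probability proportional to $p_j/s_j$. The chain is irreducible and reversible with respect to $(p_i)$, and we take its stationary version.

Put $\alpha_y=\xi_y/(8s_{I_y})$. This sequence is a factor of the product of an ergodic system and a Bernoulli shift, so it is ergodic. Conditioning on $(I_y)$ shows that its differential entropy rate is at least $\log\pi-2\sum_ip_i\log(8s_i)>-\infty$.

With probability at least $p_i/2$, we have $I_y=i$ for all $|y|\le3s_i$. Only these coefficients affect $\ME^{s_i}\delta_0$, so we may replace all the others by $0$. Each $\Theta_y$ is within $2|\alpha_y|$ of its value at $\alpha_y=0$. So on this event $\|\ME-\ME_0\|\le1/(2s_i)$, where $\ME_0$ is the matrix with all coefficients zero. Since $\ME_0^s\delta_0=\delta_{-2s}$, it follows that
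\[
 \|\ME^{s_i}\delta_0-\delta_{-2s_i}\|\le\tfrac12 .
\]
The expectation at time $s_i$ is therefore at least $p_iW(2s_i)/8\ge C2^i/8$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CMV} M.~J. Cantero, L. Moral and L. Vel\'azquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, \emph{Linear Algebra Appl.} 362 (2003).

\bibitem{OPUC} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2, Amer. Math. Soc., 2005.

\bibitem{T} A.~V. Teplyaev, The pure point spectrum of random orthogonal polynomials on the circle, \emph{Soviet Math. Dokl.} 44 (1992).

\bibitem{GN} L. Golinskii and P. Nevai, Szeg\H{o} difference equations, transfer matrices and orthogonal polynomials on the unit circle, \emph{Comm. Math. Phys.} 223 (2001).

\bibitem{Seven} V. Bucaj, D. Damanik, J. Fillman, V. Gerbuz, T. VandenBoom, F. Wang and Z. Zhang, Localization for the one-dimensional Anderson model via positivity and large deviations for the Lyapunov exponent, \emph{Trans. Amer. Math. Soc.} 372 (2019).

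\bibitem{Zhu} X. Zhu, Localization for random CMV matrices, arXiv preprint, 2021.

\bibitem{ADZ} A. Avila, D. Damanik and Z. Zhang, Schr\"odinger operators with potentials generated by hyperbolic transformations: II. Large deviations and Anderson localization, arXiv:2402.00215.

\bibitem{DGK} D. Damanik, A. Gorodetski and V. Kleptsyn, Localization for random Schr\"odinger operators defined by block factors, arXiv:2504.08153.

\bibitem{PS} L. Pastur and M. Shamis, Spectral theory of one-dimensional Schr\"odinger operators with Markov, hidden Markov, and unbounded i.i.d.\ potentials, arXiv:2612.35773.

\bibitem{SW} B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, \emph{Comm. Pure Appl. Math.} 39 (1986).

\bibitem{Kol} A.~N. Kolmogorov, Stationary sequences in Hilbert space, \emph{Bull. Moscow State Univ. Math.} 2 (1941).

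\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Kot} S. Kotani, Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators, in \emph{Stochastic Analysis}, North-Holland, 1984.

\bibitem{KN} R. Killip and I. Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} (2004), no.~50.

\bibitem{KN2} R. Killip and I. Nenciu, CMV: the unitary analogue of Jacobi matrices, \emph{Comm. Pure Appl. Math.} 60 (2007).

\bibitem{BFR} A.~M. Bloch, H. Flaschka and T. Ratiu, A convexity theorem for isospectral manifolds of Jacobi matrices in a compact Lie algebra, \emph{Duke Math. J.} 61 (1990).

\bibitem{Doy} B. Doyon, Generalized hydrodynamics of the classical Toda system, \emph{J. Math. Phys.} 60 (2019).

\bibitem{Sp} H. Spohn, Hydrodynamic equations for the Ablowitz--Ladik discretization of the nonlinear Schr\"odinger equation, \emph{J. Math. Phys.} 63 (2022).

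\bibitem{GuM} A. Guionnet and R. Memin, Large deviations for Gibbs ensembles of the classical Toda chain, \emph{Electron. J. Probab.} 27 (2022).

\bibitem{GM} T. Grava and G. Mazzuca, Generalized Gibbs ensemble of the Ablowitz--Ladik lattice, circular $\beta$-ensemble and double confluent Heun equation, \emph{Comm. Math. Phys.} 399 (2023).

\bibitem{MM} G. Mazzuca and R. Memin, Large deviations for Ablowitz--Ladik lattice, and the Schur flow, \emph{Electron. J. Probab.} 28 (2023).

\bibitem{GGKL} T. Grava, A. Guionnet, K.~K. Kozlowski and A. Little, Large deviations of the periodic Toda chain, preprint.

\bibitem{CS} W. Craig and B. Simon, Subharmonicity of the Lyaponov index, \emph{Duke Math. J.} 50 (1983).

\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

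\bibitem{Geo} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de Gruyter, 2011.

\end{thebibliography}

\end{document}
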